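\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=1.25in,vmargin=1.25in]{geometry}
\usepackage{natbib,enumerate,booktabs}
\allowdisplaybreaks
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Forecasting the Precision of Matched-Pair Designs\\ in Randomized Controlled Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study whether a pilot with $m$ units can reveal how precise a matched-pair experiment with $N$ units will be, assuming only i.i.d.\ sampling and bounded outcomes. If units are sorted on one covariate and paired, uniformly consistent forecasts exist if and only if $N=o(m\log m)$, and the minimax error is $m^{-\min\{1/2,1/t\}+o(1)}$ when $N/m\to t\ge1$. For optimal Mahalanobis matching on polylogarithmically many covariates, there is a sharp threshold at $N=m$. An unbiased forecast exists if $N\le m$. If $N\ge tm$ for a fixed $t>1$, then in the worst case the pilot cannot tell whether matching will nearly eliminate the variance or nearly double it. I also show that simulations which resample with replacement report large gains from matching on pure noise.
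\end{abstract}

This paper studies what data can reveal about the precision of a design that has not been run. Researchers planning a randomized controlled trial (RCT) face this problem when they calculate power or choose the covariates to match on. So do methodologists who use a completed RCT to ask how much a different design would have gained.

\cite{bai2022} shows that the best stratification pairs units on an unknown index function. To choose among feasible substitutes, he turns to simulations based on earlier RCTs. Limiting variances cannot make this choice. They favor matching on every covariate, yet with more than a few covariates the limit can be far from the actual variance \citep{cyt2026}. The relevant quantity is the variance at the planned sample size $N$. It depends on how similar the outcomes of partners will be, and partners in the main experiment will typically be closer than partners in a smaller pilot.

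I treat this variance as a parameter and derive the limits on estimating it from a pilot of size $m$. Throughout, units are i.i.d., outcomes are bounded, half of the units in the main experiment are treated, and the estimator is the difference in means. I impose no smoothness conditions, and all impossibility results are worst-case statements.

In Section \ref{sec:index}, I study designs that sort the units on a scalar and pair adjacent units. I construct a forecast from the autocovariances of the sorted pilot outcomes. It is uniformly consistent whenever $N=o(m\log m)$, so the pilot may be a vanishing fraction of the main experiment. For sorting on a covariate, both this range and the exponent of the error are optimal. No pairing rule that finds exact matches on coarse covariates can be forecast beyond the order $m\log m$.

In Section \ref{sec:maha}, I study pairs that minimize the sum of squared Mahalanobis or Euclidean distances. My main result is that, with polylogarithmically many covariates, these designs permit no extrapolation at all. Even if the pilot is 99\% as large as the main experiment, no forecast has a smaller limiting worst-case error than one that ignores the data. The reason is that optimal matching can magnify a small and undetectable feature of the population into a change in almost every pair.

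In Section \ref{sec:feasible}, I give two procedures that apply to every pairing rule. The first is unbiased when $m\ge N$, which shows that the threshold is sharp. The second applies when the pilot is drawn from a baseline sample with known covariates. Comparing a fixed number of pairings of that sample then takes only $m/\sqrt N\to\infty$.

In Section \ref{sec:boot}, I study the practice of evaluating designs by resampling a dataset with replacement. If the covariates are pure noise and the matching cost satisfies the strict triangle inequality, this practice reports that optimal matching multiplies the variance by $(1-e^{-2})/2\approx0.43$. The true factor is one. The median factor in the constant-effect simulations of \cite{bai2022} is $0.44$. I conclude with recommendations in Section \ref{sec:conclusion}.

\paragraph{Related Literature} The designs I study are those of \cite{greevy2004}, \cite{bruhn2009}, \cite{bai2022}, and \cite{brs2022}. The variance estimators in the last two papers concern the experiment actually run. \cite{cyt2026} bounds the gap between the finite-sample variance and the efficiency bound over smoothness classes, whereas I estimate the finite-sample variance for the population at hand. \cite{tm2023}, \cite{yamin2026}, and \cite{zhang2026} use a first wave to choose strata, treated fractions, or a balancing score.

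Technically, the closest work concerns the number of unseen species. The alternating series behind my forecast goes back to \cite{good1956}. The logarithmic gain in such problems is due to \cite{vv2011} and \cite{osw2016}, and the sharp exponent and its complex-analytic proof are due to \cite{pw2019}. The lower bounds in Section \ref{sec:index} embed their problem in mine, and Lemma \ref{lem:priors} is a self-contained variant of their constructions. What I add in that section is the connection to design and a forecast that is valid for arbitrary, including continuous, covariates. The magnification argument in Section \ref{sec:maha} is, to my knowledge, new. Section \ref{sec:baseline} is similar in spirit to \cite{kv2018}, who estimate attainable prediction accuracy from samples too small to learn a predictor. Repeated observations are known to distort the bootstrap for nearest-neighbor methods \citep{efron1983,ai2008}, and Section \ref{sec:boot} computes the distortion for designs.

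\section{Setup and Notation} \label{sec:setup}
The main experiment has $N=2n$ units. Their potential outcomes and covariates $(Y_i(1),Y_i(0),X_i)$ are i.i.d.\ with distribution $Q$. Let $\mathbf Q_p$ be the set of all $Q$ with $X_i\in\mathbf R^p$ and $|Y_i(1)|,|Y_i(0)|\le1$.

A pairing rule $\lambda$ divides the units into $n$ pairs, using the covariates and possibly independent randomization. Independent fair coins then select the treated unit of each pair. By Lemma 2.2 of \cite{bai2022}, every stratification that treats half of each stratum is such a rule. Complete randomization is a uniformly random pairing. Let $\hat\theta_n$ be the difference-in-means estimator, and define
\[ f(x)=\tfrac12E[Y_i(1)+Y_i(0)|X_i=x]~,\qquad \Gamma(\lambda)=\frac1n\sum_{\{i,j\}\in\lambda}f(X_i)f(X_j)~. \]
Section 2 of \cite{bai2022} shows that the mean-squared error (MSE) of $\hat\theta_n$, given the covariates and the pairs, equals $n^{-2}\sum_{\{i,j\}\in\lambda}(f(X_i)-f(X_j))^2$ plus a term that does not depend on the pairs. Hence $n$ times this MSE depends on the pairs only through the term $-2\Gamma(\lambda)$. Comparing with a random pairing gives
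\begin{equation} \label{eq:gain}
n\var[\hat\theta_n]=\var[Y_i(1)]+\var[Y_i(0)]-2G_N(\lambda,Q)~,
\end{equation}
where
\[ G_N(\lambda,Q)=E[\Gamma(\lambda)]-E[f(X_i)]^2~. \]
I call $G_N$ the \emph{gain}. It is the covariance of $f$ between partners, so $|G_N|\le\var[f(X_i)]\le1$.

\begin{assumption} \label{as:pilot}
The pilot consists of $m$ i.i.d.\ units from $Q$, assigned to treatment by independent fair coins.
\end{assumption}

The observed pilot outcomes and covariates $(\tilde Y_i,\tilde X_i)$ are then i.i.d.\ with $E[\tilde Y_i|\tilde X_i]=f(\tilde X_i)$. The two variances on the right-hand side of \eqref{eq:gain} can be estimated at the rate $m^{-1/2}$, so the problem is to forecast the gain. The minimax error is
\[ \mathcal R_p(m,N;\lambda)=\inf_{\hat G}\sup_{Q\in\mathbf Q_p}E|\hat G-G_N(\lambda,Q)|~, \]
where $\hat G$ ranges over possibly randomized functions of the pilot data. The forecast $\hat G=0$ shows that $\mathcal R_p\le1$. All my lower bounds use distributions with $Y_i(1)=Y_i(0)$, so they hold however treatment is assigned in the pilot. The letter $C$ denotes absolute constants.

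\section{Pairing on a Scalar Index} \label{sec:index}
For a measurable $h:\mathbf R^p\to\mathbf R$, let $\lambda^h$ sort the units on $h(X_i)$, breaking ties at random, and pair adjacent units. The optimal design of \cite{bai2022} and pairing on the baseline outcome both have this form.

I begin with an intermediate result. Let $U_i$ be the population quantile of $h(X_i)$, randomized within ties. Then $U_i$ is uniform on $[0,1]$, and $\lambda^h$ sorts on $U_i$.

\begin{lemma} \label{lem:pair}
Let $u<u'$ be the quantiles of the units in a uniformly chosen pair of $\lambda^h$. Their joint density is within $C/N$ of $Ne^{-N(u'-u)}$ in $L^1(\{0\le u<u'\le1\})$.
\end{lemma}

Define $\gamma(u)=E[f(X_i)|U_i=u]$, extended by zero outside $[0,1]$, and $R(\delta)=\int\gamma(u)\gamma(u+\delta)\,du$. Lemma \ref{lem:pair} implies that, uniformly in $Q$ and $h$,
\begin{equation} \label{eq:target}
E[\Gamma(\lambda^h)]=\int_0^\infty R(\delta)Ne^{-N\delta}\,d\delta+O(1/N)~.
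\end{equation}
The gain is therefore an autocovariance at distances of order $1/N$. Neighbors in the pilot are about $1/m$ apart, and their quantiles are not observed. I recover the finer scale by combining several lags.

Let $m'=\min\{m-m^{2/3},N/2\}$ and draw $M\sim\mathrm{Poisson}(m')$. If $M>m$, report zero. Otherwise, sort the first $M$ pilot units on $h$, breaking ties at random, and compute
\[ \hat C_j=\frac1{m'}\sum_{1\le i\le M-j}\tilde Y_{(i)}\tilde Y_{(i+j)}~,\qquad j\ge1~. \]
Let $\tau=N/m'\ge2$, $a=1/\log m$, and $b=\log m'-6\log\log m$. Define weights $w_j$ by the power series
\begin{equation} \label{eq:W}
W(z)=\sum_{j\ge1}w_jz^j=\frac{\tau z}{1+(\tau-1)z}\Big\{1-\exp\Big(-\frac b{\tau-a}-\frac{bz}{1-(1-a)z}\Big)\Big\}~.
\end{equation}
Without the factor in braces, the weights would be $\tau(1-\tau)^{j-1}$, as in \cite{good1956}, and would explode when $\tau>2$. The factor cancels the pole responsible. The forecast $\hat G^h$ is
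\[ \sum_{j\ge1}w_j\hat C_j-\Big(\frac1m\sum_{1\le i\le m}\tilde Y_i\Big)^2~, \]
truncated to $[-1,1]$.

\begin{theorem} \label{thm:index}
Suppose Assumption \ref{as:pilot} holds and $N\ge m$.
\begin{enumerate}[\rm (a)]
\item For all $m$ above an absolute constant, all $p$ and $h$, and all $Q\in\mathbf Q_p$,
\[ E|\hat G^h-G_N(\lambda^h,Q)|\le C\Big(\frac{(\log m)^6}m\Big)^{\min\{1/2,\,m/N\}}~. \]
\item Let $h(x)=x_1$. If $m\to\infty$ and $N/m\to t\in[1,\infty)$, then
\[ \mathcal R_p(m,N;\lambda^h)=m^{-\min\{1/2,\,1/t\}+o(1)}~. \]
\item Let $h(x)=x_1$. As $m\to\infty$, $\mathcal R_p(m,N;\lambda^h)\to0$ if and only if $N/(m\log m)\to0$.
\end{enumerate}
\end{theorem}

In words, a pilot forecasts an experiment of up to twice its size at nearly the parametric rate. Beyond that point, the exponent is the ratio of the two sample sizes.

Some rules are trivially easier to forecast: complete randomization has a gain of zero. To exclude them, say that a sequence of rules \emph{matches coarse covariates} if, for every $k_N=o(N)$, the expected share of pairs whose members have different covariates tends to zero, uniformly over samples with at most $k_N$ distinct covariate values. Sorting on an injective index has this property.

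\begin{theorem} \label{thm:all}
Suppose Assumption \ref{as:pilot} holds, $p$ is fixed, and $\lambda$ matches coarse covariates. If $m\to\infty$ and $N/(m\log m)\to\infty$, then $\liminf\mathcal R_p(m,N;\lambda)>0$.
\end{theorem}

\section{Pairing on Multiple Covariates} \label{sec:maha}
Let $\lambda^{\rm opt}$ choose the pairs to minimize
\begin{equation} \label{eq:maha}
\sum_{\{i,j\}\in\lambda}(X_i-X_j)'\,\Omega\,(X_i-X_j)~,
\end{equation}
where $\Omega$ is either the identity matrix or the (generalized) inverse of the sample variance matrix of the covariates. Ties may be broken in any way. The second choice is the design called MP X in \cite{bai2022}.

\begin{theorem} \label{thm:maha}
Suppose Assumption \ref{as:pilot} holds. Fix $t>1$, and let $N\to\infty$ with $N\ge tm$ and $p=\lceil(\log N)^{17}\rceil$. For every $\epsilon>0$, there are two sequences of priors on $\mathbf Q_p$, both with $Y_i(1)=Y_i(0)$, such that:
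\begin{enumerate}[\rm (a)]
\item The total variation distance between the two distributions of the pilot data tends to zero.
\item With prior probability tending to one, $G_N(\lambda^{\rm opt},Q)\ge1-\epsilon$ under the first and $G_N(\lambda^{\rm opt},Q)\le-1+\epsilon$ under the second.
\end{enumerate}
Consequently, $\mathcal R_p(m,N;\lambda^{\rm opt})\to1$.
\end{theorem}

By \eqref{eq:gain}, the variance relative to complete randomization is at most $\epsilon$ under the first prior and at least $2-\epsilon$ under the second. No pairing rule has a ratio outside $[0,2]$.

The proof has two parts. First, when distinct covariate values are nearly equidistant, optimal matching pairs identical units with each other. A value needs an outside partner exactly when it appears an odd number of times. A value of small probability $q$ does so with probability about $(1-e^{-2Nq})/2$, which is half its chance of appearing in a sample of size $2N$. Counting such values is therefore a species problem at size $2N$, and this problem loses the parametric rate as soon as $2N>2m$. Two populations that the pilot cannot distinguish can thus differ by $H=N^{1-1/(2t)+o(1)}$ leftover units. This is a vanishing share of the sample, but it far exceeds the sampling noise, which is of order about $\sqrt N$.

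Second, I arrange most of the population in a chain of about $N/H$ layers, each contributing about $H$ units whose best partners lie in adjacent layers. The leftover units determine whether the first of these layers is matched backward or forward, and that determines the direction of every later layer. The outcomes along the chain follow the pattern $-,-,+,+,-,-,\dots$. In one population nearly all partners have equal outcomes, and in the other nearly all have opposite outcomes.

\begin{remark} \label{rem:fixed}
The construction is adversarial, and I have not tried to minimize the power 17. I do not know the exact threshold for fixed $p\ge2$. Theorem \ref{thm:all} does apply in that case. If two copies of $x$ are paired with $x',x''\ne x$, optimality requires $(x'-x)'\Omega(x''-x)\le0$. At most $2p$ nonzero vectors have pairwise nonpositive inner products, so $\lambda^{\rm opt}$ matches coarse covariates.
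\end{remark}

\section{Feasible Procedures for General Pairing Rules} \label{sec:feasible}
\subsection{Settings with Large Pilots}
Suppose $m\ge N$, as when a completed RCT is used to evaluate other designs of the same size. Apply $\lambda$ to the first $N$ pilot units, and compute
\begin{equation} \label{eq:replay}
\hat G=\frac1n\sum_{\{i,j\}\in\lambda}\tilde Y_i\tilde Y_j-\frac1{N(N-1)}\sum_{1\le i\ne j\le N}\tilde Y_i\tilde Y_j~.
\end{equation}
No potential outcome has to be imputed.

\begin{theorem} \label{thm:replay}
Suppose Assumption \ref{as:pilot} holds and $m\ge N$. For every $p$ and every pairing rule, \eqref{eq:replay} is unbiased for $G_N(\lambda,Q)$, and
\[ \mathcal R_p(m,N;\lambda)\le\frac N{N-1}\min\big\{1/2,\ \lfloor m/N\rfloor^{-1/2}\big\}~. \]
\end{theorem}

In the setting of Theorem \ref{thm:maha}, the limiting minimax error therefore jumps from at most $1/2$ to its largest possible value as $N/m$ crosses one.

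\subsection{Settings with Baseline Covariates} \label{sec:baseline}
Now suppose the covariates of all $N$ units are known, and the researcher has $K$ candidate pairings $\lambda_1,\dots,\lambda_K$ formed from them. Each unit enters the pilot independently with probability $m/N$ and is then treated according to a fair coin. Let $I_i$ indicate entry, and let $\hat\Gamma_k$ be
\begin{equation} \label{eq:HT}
\frac{N^2}{m^2n}\sum_{\{i,j\}\in\lambda_k}I_iI_j\tilde Y_i\tilde Y_j~,
\end{equation}
truncated to $[-1,1]$.

\begin{theorem} \label{thm:baseline}
In this setting, for every $Q\in\mathbf Q_p$,
\[ E\Big[\max_{1\le k\le K}|\hat\Gamma_k-\Gamma(\lambda_k)|\Big]\le C\frac{\sqrt{N\log(2K)}}m~. \]
Conversely, let $h(x)=x_1$ and $m=o(N)$. For large $N$, every estimator of $\Gamma(\lambda^h)$ has a worst-case mean absolute error over $\mathbf Q_p$ of at least $C^{-1}\min\{1,\sqrt N/m\}$.
\end{theorem}

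\begin{remark}
Consider the candidate with the largest $\hat\Gamma_k$. On these $N$ units, $n$ times its conditional MSE exceeds that of the best candidate by at most $4\max_k|\hat\Gamma_k-\Gamma(\lambda_k)|$. If the pilot units must be dropped from the main experiment, an expected share $O(m/N)$ of the pairs is affected.
\end{remark}

\section{Simulation by Resampling} \label{sec:boot}
A natural alternative is to replace $Q$ with the empirical distribution of a dataset $((x_v,y_v):1\le v\le N)$. Model 1 of \cite{bai2022} draws $N$ units with replacement and sets both potential outcomes equal to $y_v$. A design can then pair a unit with its own copy.

To isolate this effect, fix distinct $x_1,\dots,x_N$, and let $y_1,\dots,y_N$ be i.i.d.\ with variance $\sigma^2\in(0,\infty)$. The covariates are thus irrelevant, and the true gain of every design is zero. The \emph{reported ratio} of a simulated quantity is its expectation, over both the simulation and the $y_v$'s, divided by the same expectation of $n\hat\theta_n^2$ under complete randomization.

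\begin{theorem} \label{thm:boot}
Let $r=(1-e^{-2})/2$ and $N\to\infty$.
\begin{enumerate}[\rm (a)]
\item If the $h(x_v)$ are distinct, the reported ratio of $n\hat\theta_n^2$ under $\lambda^h$ tends to $1-e^{-1}$.
\item Suppose the pairs minimize the sum of a symmetric cost that is zero between copies, and that is positive and satisfies the strict triangle inequality on distinct $x_v$'s. Then the reported ratio of $n\hat\theta_n^2$ tends to $r$.
\item Let $n$ be even, and group the pairs in (b) into sets of four using only the covariates. If treatment is randomized within these sets, the reported ratio of $n\hat\theta_n^2$ is at least $r+2/(3e)-o(1)$. If it is randomized within pairs, the reported ratio of the pairs-of-pairs variance estimator of \cite{bai2022}, given in \eqref{eq:adj}, is at least $r+1/e-o(1)$.
\end{enumerate}
\end{theorem}

The condition in (b) holds for unsquared distances if no three points are collinear. It holds for squared distances if the largest is less than twice the smallest, as is typical in high dimensions.

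\begin{table}[ht]
\centering
\caption{Pure noise and the Model 1 simulations of \cite{bai2022}} \label{tab}
\begin{tabular}{lcc}
\toprule
Relative to complete randomization & Theorem \ref{thm:boot} & Median over 10 RCTs\\
\midrule
MSE, pairs on all covariates & $0.432$ & $0.44$\\
MSE, sets of four on all covariates & $\ge0.677$ & $0.64$\\
Squared standard error, pairs on all covariates & $\ge0.800$ & $0.75$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} compares these values with medians that I computed from the rounded entries in the supplementary tables of \cite{bai2022}. The agreement suggests that copies account for most of the reported gain from Mahalanobis pairs. It also suggests a reason for the underrejection under those pairs, which that paper leaves partly unexplained. By (b) and (c), the variance estimator overstates the simulated variance by a factor of at least $1.85$ in the limit. Under a normal approximation, that factor gives a 5\% test a size of $0.8\%$, and the reported median is $0.95\%$. I have not rerun the simulations or checked the condition in (b) on their data, so this comparison is evidence rather than proof. The theorems of that paper are unaffected.

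\section{Discussion and Recommendations for Empirical Practice} \label{sec:conclusion}
To compare designs using a completed RCT, I recommend drawing units without replacement. When the RCT was assigned by fair coins, \eqref{eq:replay} gives an unbiased answer for every stratification.

To choose the covariates to match on, I recommend collecting the baseline covariates first and drawing the pilot from that sample. The candidate pairs are then known, and \eqref{eq:HT} compares them with a pilot that need only be large relative to $\sqrt N$.

For power calculations made before the sample is recruited, sorting on a scalar has a guarantee that Mahalanobis matching on many covariates lacks. Its precision can be extrapolated without a model, although I have not optimized the constants and the accuracy falls quickly once $N>2m$. For Mahalanobis matching on many covariates, any extrapolation must rest on further assumptions about the population, and researchers should state them.

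\appendix
\section{Proofs of Main Results}
Throughout, $a=1/\log m$, $\bar m=m+m^{2/3}$, and $\bar t=N/\bar m$. ``With high probability'' means with probability tending to one.

Several priors below are described by a random finite measure $\mu$ with total mass $|\mu|$, and $Q=\mu/|\mu|$. A Poisson process with intensity $\mu$, listed in random order, is an i.i.d.\ sample from $Q$ of size $\mathrm{Poisson}(|\mu|)$. In each case $|\mu|\ge m+m^{2/3}/2$ with high probability, so the process contains a pilot of size $m$ with high probability. It therefore suffices to show that the two Poisson samples are indistinguishable. On events of vanishing probability where a construction is undefined, $Q$ is arbitrary.

\subsection{Proof of Lemma \ref{lem:pair}}
Units at $u<u'$ are paired if and only if no unit lies between them and an even number lie below $u$. The density is therefore
\[ \frac{N(N-1)}n\sum_{k\text{ even}}\binom{N-2}ku^k(1-u')^{N-2-k}=(N-1)\big\{(1-u'+u)^{N-2}+(1-u'-u)^{N-2}\big\}~. \]
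The second term is nonnegative and integrates to $1/N$. The first is the $\mathrm{Beta}(1,N-1)$ density at $u'-u$. The Kullback--Leibler divergence of this density from $Ne^{-N\delta}$ is $\log(1-1/N)+1/(N-1)=O(N^{-2})$, and Pinsker's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:index}}
\emph{Upper bound.} Because $P\{M>m\}\le\exp(-m^{1/3}/C)$, I may suppose that $M$ pilot units are always available. The squared sample mean contributes an error $O(m^{-1/2})$, and truncation can only help. It remains to compare $S=\sum_jw_j\hat C_j$ with the integral in \eqref{eq:target}. Take $m$ large enough that $a\le1/2$ and $b>0$.

I first bound the weights. The factor in braces in \eqref{eq:W} vanishes at $z=-1/(\tau-1)$, so $W$ is analytic on $|z|<1/(1-a)$. On the circle $|z|=1+a$, the first factor is at most $3/a$ in modulus, because $\tau\ge2$. Since $\re\{\zeta/(1-\zeta)\}>-1/2$ for $|\zeta|<1$, on the same circle
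\[ \re\frac z{1-(1-a)z}\ge-\frac1{2(1-a)}\ge-\frac12-a~. \]
As $ab\le1$, it follows that $|W|\le Ca^{-1}e^{b/2-b/\tau}$ there. Cauchy's estimate and $e^{b/2}=a^3\sqrt{m'}$ give
\begin{equation} \label{eq:weights}
\sum_{j\ge1}j|w_j|\le Ca^{-1}e^{b/2-b/\tau}\sum_{j\ge1}j(1+a)^{-j}\le C\sqrt{m'}\,e^{-b/\tau}~.
\end{equation}

Next, I bound the variance. The quantiles of the $M$ units form a Poisson process of rate $m'$ on $[0,1]$, marked by the outcomes. Adding one point removes at most $j$ products from $m'\hat C_j$ and adds at most $j+1$. It thus changes $S$ by at most $3\sum_jj|w_j|/m'$. The Poincar\'e inequality for Poisson processes bounds the variance by the expected squared change, integrated against the intensity \citep[Chapter 18]{lp2017}. By \eqref{eq:weights}, $\var[S]\le Ce^{-2b/\tau}$.

Finally, I bound the bias. Two points are $j$ positions apart when exactly $j-1$ points lie between them, so the Mecke formula \citep[Chapter 4]{lp2017} gives
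\[ E[\hat C_j]=\int_0^\infty R(\delta)\,m'e^{-m'\delta}\frac{(m'\delta)^{j-1}}{(j-1)!}\,d\delta~. \]
By Plancherel's theorem, $R(\delta)=\int e^{-\mathrm i\omega\delta}F(d\omega)$ for a nonnegative measure $F$ of mass $\int\gamma^2\le1$. Write $s=\mathrm i\omega/m'$. Then $E[\hat C_j]=\int(1+s)^{-j}dF$, and the integral in \eqref{eq:target} equals $\int\tau(\tau+s)^{-1}dF$. By \eqref{eq:W},
\[ \Big|W\Big(\frac1{1+s}\Big)-\frac\tau{\tau+s}\Big|=\Big|\frac\tau{\tau+s}\exp\Big(-\frac b{\tau-a}-\frac b{s+a}\Big)\Big|\le e^{-b/\tau} \]
for imaginary $s$. The bias is thus at most $e^{-b/\tau}=((\log m)^6/m')^{1/\tau}$. Part (a) follows because $m/2\le m'\le m$ and $1/\tau=\min\{1/2,m/N\}+O(m^{-1/3})$.

\emph{Lower bounds.} Let $X_{i1}$ be a fair sign, and let $Y_i(1)=Y_i(0)\in\{-1,1\}$ have conditional mean $\beta X_{i1}$. At most one pair has unequal $X_{i1}$, so $G_N=\beta^2+O(1/N)$. Lemma \ref{lem:test} with $\beta=1/2$ and $\beta=1/2+m^{-1/2}/4$ gives $\mathcal R_p\ge m^{-1/2}/C$ for large $m$. This proves (b) for $t\le2$.

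For the other cases, take $\pi_\pm$ from Lemma \ref{lem:priors} with $\kappa=0$ and $b=\max\{\bar t,\log m+4\log\log m\}$. Let the masses $\xi_v$ of the atoms of $\mu$ form a Poisson process with intensity $\bar m\pi_\pm$. Independently give each atom a uniform location in $[0,1]^p$ and a fair sign $y_v$ as its outcome. By Lemma \ref{lem:priors}(a), $|\mu|=\bar m+O_P(\sqrt{m\log m})$. Given the number of atoms seen $k$ times for each $k\ge1$, the Poisson sample has the same distribution under both priors. By Lemma \ref{lem:priors}(c), the pilots are indistinguishable.

Write $Q_v=\xi_v/|\mu|$. Atom $v$ occupies an interval of quantiles of length $Q_v$, so \eqref{eq:target} becomes
\[ E[\Gamma(\lambda^h)|Q]=\sum_v\Big(Q_v-\frac{1-e^{-NQ_v}}N\Big)+\sum_{v<v'}c_{vv'}y_vy_{v'}+O(1/N)~. \]
The coefficients $c_{vv'}$ do not depend on the signs, lie in $[0,1/N]$, and sum to at most one. The second sum is therefore $O_P(N^{-1/2})$. Also, $(\sum_vQ_vy_v)^2=O_P(\log m/m)$. Replacing $NQ_v$ with $\bar t\xi_v$ changes the first sum by at most $|1-|\mu|/\bar m|$, and $N^{-1}\sum_v(1-e^{-\bar t\xi_v})$ has variance at most $\int\xi^2d\pi_\pm/\bar m$. Hence
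\[ G_N(\lambda^h,Q)=1-\frac1{\bar t}\int(1-e^{-\bar t\xi})\,\pi_\pm(d\xi)+O_P\big(\sqrt{\log m/m}\big)~. \]
By Lemma \ref{lem:priors}(b), the two centers differ by $\psi_0((\bar t+a)/b)/A$. If $N/m\to t>2$, this is $m^{-1/t+o(1)}$, which dominates the remainder. If $N/(m\log m)$ is bounded away from zero along a subsequence, so is the difference. Lemma \ref{lem:test} and part (a) now give (b) and (c). \qed

\subsection{Proof of Theorem \ref{thm:all}}
Use the preceding construction with $\kappa=1$ and $b=\log m+4\log\log m$. Under the prior $+$, add to $\mu$ a continuous component of mass $\bar m/A$, in which the covariate is uniform on $[0,1]^p$ and the outcome is an independent fair sign. Draws from this component look exactly like atoms seen once, so the pilots are indistinguishable by Lemma \ref{lem:priors}(c).

Under the prior $-$, there are $O_P(m\log m)=o_P(N)$ atoms and $E[f(X_i)|Q]=o_P(1)$. Because $\lambda$ matches coarse covariates, $G_N\to1$ in probability. Under the prior $+$, $f=0$ on the continuous component, whose probability tends to $2/(2A+1)$. Hence $G_N\le E[f(X_i)^2|Q]=1-2/(2A+1)+o_P(1)$. Apply Lemma \ref{lem:test}. \qed

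\subsection{Proof of Theorem \ref{thm:maha}}
A larger pilot can only help, so let $m=\lfloor N/t\rfloor$. Then $\bar t\to t$. Fix $\epsilon\in(0,1/10)$. It suffices to prove (b) with $C\epsilon$ in place of $\epsilon$. Orders of magnitude may depend on $t$ and $\epsilon$, and $\tilde O$ hides powers of $\log N$.

\emph{Step 1: The populations.} Take $\pi_\pm$ from Lemma \ref{lem:priors} with $\kappa=0$ and $b=\log m+4\log\log m$, and define
\[ s_\pm=\frac{\epsilon\bar m}2\int(1-e^{-2\bar t\xi})\,\pi_\pm(d\xi)~,\qquad H=s_+-s_-~,\qquad q=\frac{1-e^{-2\epsilon}}2\ge\epsilon(1-\epsilon)~. \]
By that lemma, $\epsilon m/(8\log m)\le s_\pm\le\epsilon N+O(1)$ and $H=N^{1-1/(2t)+o(1)}$. Because $t>1$, every $\tilde O(\sqrt N)$ quantity is $o(H)$.

The atoms of $\mu$ consist of \emph{vertices}, arranged in layers $V_0,\dots,V_L$, and $2p$ \emph{anchors}.
\begin{enumerate}[(i)]
\item $V_0$ has $\lceil m(\log m)^2\rceil$ vertices. Draw a Poisson process of masses with intensity $\epsilon\bar m\pi_\pm$, which has $O_P(m\log m)$ points. Assign them to distinct vertices of $V_0$ uniformly at random. The other vertices of $V_0$ have mass zero.
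\item The anchors lie at $\pm Ne_k$, where $e_1,\dots,e_p$ are the coordinate vectors. Each has mass $\bar m/(p\log m)$.
\item Every vertex outside $V_0$ has mass $\epsilon/\bar t$. The layer $V_1$ has $\lfloor(s_++\epsilon H)/q\rfloor$ vertices. The layers $V_2,\dots,V_{L-1}$ have $B=\lfloor(1+2\epsilon)H/q\rfloor$ each, and $V_L$ has between $B$ and $2B$. The values of $L$ and $|V_L|$ are the same under both priors and are chosen so that $E|\mu|=\bar m+O(1)$.
\end{enumerate}
Then $|\mu|=\bar m+\tilde O(\sqrt N)$ with high probability. The anchors, $V_0$, and $V_1$ carry a share of at most $3\epsilon$ of the expected mass for large $N$, and hence
\begin{equation} \label{eq:LH}
LH\ge(1-C\epsilon)N~.
\end{equation}
The outcome is $(-1)^{\lfloor\ell/2\rfloor}$ on $V_\ell$ for $\ell\ge2$, and zero elsewhere. Its mean is $O(H/N)=o(1)$ with high probability.

The locations of the vertices, chosen in Step 3, are the same under both priors. The priors differ only in (i), and the vertices of $V_0$ seen in the Poisson sample are placed uniformly at random. Part (a) therefore follows from Lemma \ref{lem:priors}(c).

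\emph{Step 2: Odd vertices.} Call a vertex \emph{odd} if it appears an odd number of times in the main sample. Let $n_\ell$ count the odd vertices in $V_\ell$, and define
\[ \phi_\ell=n_\ell-n_{\ell-1}+\dots+(-1)^\ell n_0~, \]
so that $\phi_0=n_0$ and $\phi_{\ell-1}+\phi_\ell=n_\ell$. Changing one unit changes $\phi_\ell$ by at most two. By McDiarmid's inequality, with high probability every $\phi_\ell$ is within $\sqrt N\log N$ of its mean given $Q$.

A vertex with mass $\xi_v$ and probability $Q_v$ is odd with probability $(1-(1-2Q_v)^N)/2$. Moreover,
\[ \sum_v\big|(1-2Q_v)^N-e^{-2\bar t\xi_v}\big|\le C\sum_vQ_v+2\big|N-\bar t|\mu|\big|=\tilde O(\sqrt N)~. \]
The quantity $(1-e^{-2\bar t\xi_v})/2$ equals $q$ outside $V_0$. Its sum over the Poisson process in (i) has mean $s_\pm$ and variance at most $s_\pm$. Layers of equal size cancel in pairs in the alternating sum. Therefore, with high probability, $\phi_0=s_\pm+\tilde O(\sqrt N)$ and, uniformly in $1\le\ell<L$,
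\begin{equation} \label{eq:flow}
\phi_\ell=\tilde O(\sqrt N)+\begin{cases}(1+\epsilon)H&\text{for even $\ell$ under $+$ and odd $\ell$ under $-$},\\ \epsilon H&\text{otherwise}.\end{cases}
\end{equation}
Likewise, $\phi_L\ge\epsilon H-\tilde O(\sqrt N)$. Fix a subset $V_1'\subset V_1$ of size $2B$. By the same argument, it contains more than $\phi_1$ odd vertices with high probability.

\emph{Step 3: The covariates.} Draw a graph on the vertices, independently of the masses and the sample, with independent edges. Each edge between $V_0$ and $V_1$ is present with probability $(\log m)^3/m$. Each edge between $V_1'$ and $V_2$, between $V_\ell$ and $V_{\ell+1}$ for $2\le\ell<L$, or within $V_L$ is present with probability $(\log m)^2/H$. There are no other edges. By Chernoff's inequality, all degrees are at most $\Delta=\lceil2(\log m)^5\rceil$ with high probability.

On the event in Step 2, and without looking at the graph, split the odd vertices of each $V_\ell$ into $\phi_{\ell-1}$ backward and $\phi_\ell$ forward vertices, where $\phi_{-1}=0$. Choose the forward vertices of $V_1$ inside $V_1'$. For $\ell<L$, seek a perfect matching between the forward vertices of $V_\ell$ and the backward vertices of $V_{\ell+1}$. Also split the forward vertices of $V_L$ into equal halves, omitting at most one vertex, and seek a perfect matching between the halves. In each of these $L+1=O(N)$ bipartite graphs, the size of a side times the edge probability is at least of order $(\log m)^2$. By Lemma \ref{lem:hall}, all the matchings exist with high probability.

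By Markov's inequality, I can therefore fix a graph of maximum degree at most $\Delta$ such that, with high probability under both priors,
\begin{equation} \label{eq:cover}
\text{the odd vertices can be matched along edges, leaving out at most one.}
\end{equation}
Place the vertices according to Lemma \ref{lem:embed}. This uses $O((\log N)^{16})\le p$ coordinates, and the remaining coordinates are zero.

\emph{Step 4: The optimal pairs.} Let $q_0$ be the common probability of the anchors. With high probability, their sample frequencies are $q_0(1+\tilde O(N^{-1/2}))$, and the sample mean of the covariates has norm $\tilde O(\sqrt N)$. The vertices have norm $\sqrt\Delta$. Hence the sample variance matrix is $2q_0N^2(I+\tilde O(N^{-1/2}))$ in operator norm. After rescaling \eqref{eq:maha}, both choices of $\Omega$ thus satisfy $\|\Omega-I\|=\tilde O(N^{-1/2})$. Up to an error $\tilde O(N^{-1/2})$, pairing two distinct vertices costs $2\Delta-2$ if they are adjacent, and between $2\Delta-1$ and $2\Delta+1$ otherwise.

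Consider any optimal pairing. At most one copy of each anchor is paired with a unit at a vertex, since otherwise pairing two such copies with each other, and their partners with each other, would lower the cost. Remove the at most $2p$ units at vertices that are paired with anchors. The remaining units at vertices are optimally paired among themselves. By the same exchange, at most one remaining copy of each vertex is paired with a different vertex, because $2(2\Delta-2)>2\Delta+2$. So, apart from pairs of copies, these pairs form a perfect matching of the set $\mathcal O$ of vertices with an odd number of remaining copies.

The set $\mathcal O$ differs from the set of odd vertices in at most $2p$ elements. By \eqref{eq:cover}, it has a perfect matching in which all but $O(p)$ pairs are edges. The optimal cost for the remaining units is thus at most $(2\Delta-2)|\mathcal O|/2+\tilde O(\sqrt N)$. Each nonadjacent pair adds at least one to the cost, up to errors totaling $\tilde O(\sqrt N)$. The optimal pairing therefore contains $\tilde O(\sqrt N)$ pairs of distinct nonadjacent vertices.

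Let $\Phi_\ell$ count its pairs that are edges between $V_\ell$ and $V_{\ell+1}$, with $\Phi_{-1}=0$. No layer other than $V_L$ contains an edge, so
\[ \sum_{0\le\ell<L}|\Phi_{\ell-1}+\Phi_\ell-n_\ell|=\tilde O(\sqrt N)~. \]
Taking alternating sums gives $\Phi_\ell=\phi_\ell+\tilde O(\sqrt N)$, uniformly in $\ell<L$.

\emph{Step 5: Conclusion.} For $\ell\ge2$, the product of the outcomes in $V_\ell$ and $V_{\ell+1}$ is $(-1)^\ell$. By \eqref{eq:LH} and \eqref{eq:flow}, with high probability at least $(1-C\epsilon)n$ pairs have product $1$ under the prior $+$, and at least that many have product $-1$ under the prior $-$. Because $|\Gamma|\le1$ and the mean outcome is $o(1)$, Markov's inequality gives (b). Lemma \ref{lem:test} then gives $\liminf\mathcal R_p\ge1-C\epsilon$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:replay}}
Given the covariates and the pairs, the $\tilde Y_i$ are independent with means $f(\tilde X_i)$. This proves unbiasedness. Let $\bar Y$ be the mean of the $N$ outcomes used. Then
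\[ \hat G=\frac1n\sum_{\{i,j\}\in\lambda}(\tilde Y_i-\bar Y)(\tilde Y_j-\bar Y)+\frac1{N(N-1)}\sum_{1\le i\le N}(\tilde Y_i-\bar Y)^2~, \]
so $|\hat G|\le N/(N-1)$. Unbiasedness implies $E[(\hat G/2-G_N)^2]=E[\hat G^2]/4$, which gives the first bound. Averaging $\hat G$ over $\lfloor m/N\rfloor$ disjoint subsamples gives the second. \qed

\subsection{Proof of Theorem \ref{thm:baseline}}
Let $v=2N/m^2$. Given the covariates and the pairings, \eqref{eq:HT} has mean $\Gamma(\lambda_k)$. It is a sum of independent terms that are bounded by $v$ and have total variance at most $v$. Bernstein's inequality bounds the expected maximum error by $C(\sqrt{v\log(2K)}+v\log(2K))$. After truncation the error is also at most two, so the second term can be dropped.

For the converse, let $X_{i1}$ be uniform on $[0,1]$, and divide $[0,1]$ into $N$ equal cells. Independently, each cell is \emph{active} with probability $\beta$. All units in an active cell have the same outcome, a fair sign drawn as part of $Q$. In other cells, the outcomes are independent fair signs. Compare $\beta=1/2$ with $\beta=1/2+\eta$, where $\eta=\min\{1,\sqrt N/m\}/4$.

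Condition on the covariates and the $I_i$, which are independent of $Q$. For large $N$, the following hold together with probability at least $1/2$: at most $2m^2/N$ cells contain two or more pilot units; at least $N/C$ cells contain three or more units; and the squared cell counts sum to at most $CN$. Only cells with two or more pilot units are informative about $\beta$. Each contributes at most $4\eta^2$ to the Kullback--Leibler divergence, even if it is revealed whether the cell is active. The total variation distance is thus at most $1/2$.

A cell with three or more units contains a pair, so the share $\alpha$ of pairs lying within a cell is at least $1/C$. Under the prior, $\Gamma(\lambda^h)$ has mean $\alpha\beta$ and variance $O(1/N)$. Because $m=o(N)$ implies $\eta\sqrt N\to\infty$, Lemma \ref{lem:test} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:boot}}
Under any pairing rule, the expectation of $n\hat\theta_n^2$ is $2\sigma^2$ times the expected share of pairs that are not two copies of one observation. Under complete randomization this share is $1-1/N$. In (a), each observation occupies an interval of quantiles of length $1/N$. Lemma \ref{lem:pair} then shows that the expected share of pairs of copies is $e^{-1}+O(1/N)$.

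In (b), at most one copy of each observation is paired with a different observation, since otherwise an exchange would lower the cost. The number of pairs that are not copies is therefore half the number of observations drawn an odd number of times. Each observation is drawn an odd number of times with probability tending to $r$, and exactly twice with probability tending to $1/(2e)$. This proves (b).

For (c), let $Z_v$ be the number of treated copies of observation $v$ minus the number of untreated copies. Since $\sum_vZ_v=0$, the expectation of $n\hat\theta_n^2$ is $\sigma^2\sum_vE[Z_v^2]/n$. If $v$ is drawn an odd number of times, then $Z_v^2\ge1$. If it is drawn twice, both copies lie in one set of four, and $Z_v^2$ has mean $4/3$. This gives the first claim.

By the calculation showing its nonnegativity in the supplement of \cite{bai2022}, the variance estimator equals
\begin{equation} \label{eq:adj}
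\frac1{2n}\sum_{\{i,j\}}(Y_i-Y_j)^2-\frac12\hat\theta_n^2+\frac1{2n}\sum_{\{\{i,j\},\{k,l\}\}}(Y_i+Y_j-Y_k-Y_l)^2~,
\end{equation}
where the sums run over the pairs and the sets of four. The expectations of the first two terms tend to $r\sigma^2$ and zero. Averaged over the $y_v$'s, the last sum is $\sigma^2$ times the sum, over sets and observations, of the squared coefficient on $y_v$. An observation drawn an odd number of times contributes at least one, and an observation drawn twice contributes four. The expectation of the last term is thus at least $(r+2/e-o(1))\sigma^2$. Dividing the total by $2\sigma^2(1-1/N)$ completes the proof. \qed

\section{Auxiliary Lemmas}
The first lemma is a standard form of Le Cam's method.

\begin{lemma} \label{lem:test}
Suppose the distributions of the data under two priors are within total variation distance $\delta_0$. Suppose the target is at least $c_1$ with probability at least $1-\delta_1$ under the first, and at most $c_2<c_1$ with probability at least $1-\delta_2$ under the second. Then every estimator has mean absolute error at least $(c_1-c_2)(1-\delta_0-\delta_1-\delta_2)/2$ under one of the priors.
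\end{lemma}

\begin{proof}
Let $T$ be the estimator truncated to $[c_2,c_1]$. The two errors are at least $c_1-E_1[T]-\delta_1(c_1-c_2)$ and $E_2[T]-c_2-\delta_2(c_1-c_2)$. Add them and use $|E_1[T]-E_2[T]|\le\delta_0(c_1-c_2)$.
\end{proof}

For the next lemma, define
\[ \psi_0(\zeta)=e^{-1/\zeta}\frac{\zeta^6}{(1+\zeta)^9}~,\qquad\psi_1(\zeta)=e^{-1/\zeta}\frac{\zeta^6}{(1+\zeta)^6}~. \]

\begin{lemma} \label{lem:priors}
There is an absolute constant $A\ge1$ with the following property. Let $\kappa\in\{0,1\}$, let $m$ be large, and let $b\ge\log m+4\log\log m$. Then there are measures $\pi_\pm$ on $(0,\infty)$ such that:
\begin{enumerate}[\rm (a)]
\item $\pi_\pm$ has total mass at most $Cb$ and density at least $a^2e^{-a\xi}/2$. Moreover,
\[ \int\xi\,d\pi_\pm=1\mp\frac\kappa{2A}+O(1/m)~,\qquad\int\xi^2d\pi_\pm\le C\log m~. \]
\item For $s>0$,
\[ \frac{\kappa s}A+\int(1-e^{-s\xi})\,d(\pi_+-\pi_-)=\frac sA\,\psi_\kappa\Big(\frac{s+a}b\Big)~. \]
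\item Let $m_0\le2m$. Draw masses from a Poisson process with intensity $m_0\pi_\pm$, and observe an atom of mass $\xi$ an independent $\mathrm{Poisson}(\xi)$ number of times. Let $J_k$ count the atoms observed $k$ times. Under $+$, add an independent $\mathrm{Poisson}(\kappa m_0/A)$ variable to $J_1$. Then the total variation distance between the two distributions of $(J_k:k\ge1)$ is at most $C/\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
I first show that $\psi_\kappa-\kappa$ is the Laplace transform of a continuously differentiable function $\Psi$ on $[0,\infty)$ with
\begin{equation} \label{eq:decay}
|\Psi(y)|+|\Psi'(y)|\le C(1+y)^{-3}~.
\end{equation}
The function $\psi_\kappa$ is bounded on the right half-plane and analytic at infinity, where it equals $\kappa$. For suitable constants $c_1,c_2$, the remainder
\[ \chi(\zeta)=\psi_\kappa(\zeta)-\kappa-c_1(1+\zeta)^{-1}-c_2(1+\zeta)^{-2} \]
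is therefore bounded by $C|1+\zeta|^{-3}$ on that half-plane. By the Paley--Wiener theorem, $\chi$ is the Laplace transform of the inverse Fourier transform of $\chi(\mathrm i\omega)$. Near $\omega=0$, the $k$th derivative of $\psi_\kappa(\mathrm i\omega)$ is $O(|\omega|^{6-2k})$ for $k\le3$. Hence $\chi(\mathrm i\omega)$ and $\omega\chi(\mathrm i\omega)$ are integrable, together with their first three weak derivatives. Three integrations by parts give \eqref{eq:decay} for the inverse transform of $\chi$. The other two terms are the Laplace transform of $(c_1+c_2y)e^{-y}$.

Let $T(\xi)=be^{-a\xi}\Psi(b\xi)$ and $\nu(d\xi)=-T'(\xi)\,d\xi$. Integration by parts gives, for $\re s>-a$,
\begin{equation} \label{eq:laplace}
\kappa s+\int(1-e^{-s\xi})\,d\nu=s\,\psi_\kappa((s+a)/b)~.
\end{equation}
It also gives $\int\xi\,d\nu=\psi_\kappa(a/b)-\kappa=-\kappa+O(1/m)$. By \eqref{eq:decay}, $|T'(\xi)|\le Cb^2e^{-a\xi}(1+b\xi)^{-3}$. So $|\nu|$ has mass at most $Cb$, first moment at most an absolute constant $A\ge1$, and second moment at most $C/a$. Define
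\[ \pi_\pm=\frac{|\nu|\pm\nu}{2A}+\Big(1-\frac1{2A}\int\xi\,d|\nu|\Big)a^2e^{-a\xi}\,d\xi~. \]
Parts (a) and (b) follow.

In (c), the $J_k$ are independent Poisson variables. Write their means as $m_0\pi_{\pm,k}$. By the density bound in (a), $\pi_{\pm,k}\ge a^2(1+a)^{-k-1}/2$. By \eqref{eq:laplace} with $s=1-z$, for $|z|<1+a$,
\[ A\sum_{k\ge1}(\pi_{+,k}-\pi_{-,k})z^k=\text{constant}-(1-z)\,\psi_\kappa\Big(\frac{1+a-z}b\Big)~. \]
On this disk, $\re\{1/(1+a-z)\}\ge1/(2+2a)$, so the last term has modulus at most $3e^{-b/(2+2a)}$. Parseval's identity on the circle $|z|=\sqrt{1+a}$ gives
\[ \sum_{k\ge1}(\sqrt{\pi_{+,k}}-\sqrt{\pi_{-,k}})^2\le\frac2{a^2}\sum_{k\ge1}(\pi_{+,k}-\pi_{-,k})^2(1+a)^k\le\frac{18}{a^2}e^{-b/(1+a)}\le\frac C{m(\log m)^2}~. \]
The squared Hellinger distance between the two product distributions is at most $m_0$ times the left-hand side, which proves (c).
\end{proof}

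Representations of the following kind are studied by \cite{fm1988}. I prove the version I need.

\begin{lemma} \label{lem:embed}
The vertices of a graph with $V\ge2$ vertices and maximum degree at most $\Delta$ can be placed in dimension at most $C\Delta^3\log V$ so that all have squared norm $\Delta$, adjacent vertices have squared distance $2\Delta-2$, and other pairs of distinct vertices have squared distance in $[2\Delta-1,2\Delta+1]$.
\end{lemma}

\begin{proof}
Add pendant edges until each original vertex has degree $\Delta$. Greedily color the edges with $2\Delta^2$ colors so that two edges with a common endpoint, or with adjacent endpoints, have different colors. Give each color its own block of $k=\lceil24\Delta\log V\rceil$ coordinates. Give each edge an independent uniform vector in $\{\pm k^{-1/2}\}^k$, supported on the block of its color. Place each original vertex at the sum of the vectors of its edges.

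The squared norms equal $\Delta$, and adjacent vertices have inner product exactly one. The inner product of two nonadjacent vertices is a sum of at most $\Delta k$ independent terms $\pm1/k$. By Hoeffding's inequality, its absolute value exceeds $1/2$ with probability at most $2e^{-k/(8\Delta)}\le2V^{-3}$. A union bound completes the proof.
\end{proof}

\begin{lemma} \label{lem:hall}
A bipartite graph with $k$ vertices on each side, and independent edges of probability $\rho$, lacks a perfect matching with probability at most $2\sum_{j\ge1}(k^2e^{-k\rho/2})^j$.
\end{lemma}

\begin{proof}
If there is no perfect matching, Hall's theorem gives, for some $1\le j\le(k+1)/2$, sets of sizes $j$ and $k-j+1$ on opposite sides with no edge between them. There are at most $2k^{2j}$ such pairs of sets, and each has no edge with probability at most $e^{-jk\rho/2}$.
\end{proof}

\end{document}
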